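# On uniform confidence bands for regression with NMAR responses: roughness of the response mechanism as a substitute for follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when, and how accurately, a regression curve can be recovered under the logistic nonignorable response model of Kim and Yu if no instrument is available. The covariate is scalar with roughly evenly spread values, and the response is bounded, with a nondegenerate conditional law that has $s\ge2$ bounded derivatives in the covariate. The unknown baseline function $g$ of the response model is bounded and has finite 4-variation. We show that the incomplete data alone identify the curve if and only if $g$ does *not* have $s$ bounded derivatives. The roughness of $g$ is measured by a K-functional $K_n(g)$. With $N$ followed-up nonrespondents, every honest uniform band has width at least of order
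$$(\log n/n)^{s/(2s+1)}+\{N+K_n(g)^2\}^{-1/2}$$
at every law strictly inside the model. We construct one band that is honest whether or not the curve is identified, and that attains this order at every law with $K_n(g)\ge n^{1/3}$. This threshold cannot be lowered in general, and the same band has minimax order of width over every set $\{K_n(g)\ge\kappa\}$. In particular, a single jump of $g$ at an unknown location gives the complete-data order of width without any follow-up.

**Keywords** Uniform bands · Nonignorable missing · Identification · K-functional · Follow-up sample

## 1 Introduction

The subject of this paper is global inference for a regression curve $m(x)=E(Y|X=x)$ whose responses are *Not-Missing-At-Random* (NMAR). For complete data, uniform bands rest on the theory of maximal deviations begun by Bickel and Rosenblatt (1973); see Johnston (1982), Liero (1982) and Härdle (1989). If $m$ has $s$ bounded derivatives, the best possible uniform accuracy is of order
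$$\rho_n=(\log n/n)^{s/(2s+1)}$$
(Stone 1982). Bands for responses missing at random were given by Al-Sharadqah and Mojirsheibani (2020).

Let $\Delta$ indicate that $Y$ is observed. A standard NMAR model, due to Kim and Yu (2011), is
$$P(\Delta=1\,|\,X=x,Y=y)=\frac1{1+\exp\{g(x)+\gamma y\}},\tag{1}$$
with $g$ and $\gamma$ unknown. For a scalar covariate, Mojirsheibani (2022) gave a Gumbel limit for the maximal deviation of a weighted kernel estimator under (1), and hence a uniform band. His result takes as input an estimator with
$$\sqrt{nh_n\log n}\,|\widehat\gamma-\gamma|\to_p0,\qquad h_n=n^{-\delta},\quad 1/5<\delta<1/3.\tag{2}$$

The question left open is where this information about $\gamma$ can come from. Without further restrictions, all values of $\gamma$ fit the incomplete data equally well (Scharfstein et al. 1999). One remedy is a follow-up sample of nonrespondents (Kim and Yu 2011). Another is an instrument, that is, a covariate excluded from (1); see Shao and Wang (2016), Uehara and Kim (2018) and, for weak instruments, Bücker (2026). A third is a parametric or linear outcome model (Miao et al. 2016; Liu et al. 2022; Kim and Lee 2025). With one covariate and a nonparametric $m$, only follow-up appears to remain.

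There is, however, a further source. A band already requires $m$ to be smooth, whereas $g$ need not be: fieldwork rules and eligibility thresholds can change response rates abruptly. For a trial value $a$ of $\gamma$, the incomplete data determine the curve
$$m_a(x)=E[\Delta Y|x]+E[1-\Delta|x]\,\frac{E[\Delta Ye^{aY}|x]}{E[\Delta e^{aY}|x]},\tag{3}$$
and $m_\gamma=m$. We show that, when the conditional law of $Y$ is smooth in $x$, every other curve $m_a$ inherits all the irregularities of $g$. The resulting information is measured by
$$K_n(g)=1+\inf_u\Big\{\Big(\sum_{i=1}^n[g(x_i)-u(x_i)]^2\Big)^{1/2}+\|u\|_s\Big\},\tag{4}$$
where $x_1,\dots,x_n$ are the covariate values and $\|u\|_s$ bounds $u$ and its first $s$ derivatives. The infimum is a Peetre K-functional (DeVore and Lorentz 1993). Up to constants, $K_n(g)^2$ is one plus the penalized residual sum of squares left after smoothing $g$.

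Under Assumptions (A)–(C) of Sect. 2.1, and with $N\ge0$ follow-ups, we prove the following.

1. The incomplete data identify $\gamma$ and $m$ if and only if $g$ fails to have $s$ bounded derivatives (Theorem 1).
2. At each law strictly inside the model, every honest band has width at least of order
$$\rho_n+\{N+K_n(g)^2\}^{-1/2},\tag{5}$$
however the follow-ups are chosen (Theorem 2).
3. One honest band, which is not told where or how $g$ is rough, attains (5) whenever $K_n(g)\ge n^{1/3}$ (Theorem 3). In this range the roughness of $g$ does the work of $K_n(g)^2$ follow-ups. The complete-data order $\rho_n$ is attainable exactly when $N+K_n(g)^2$ is at least of order $\rho_n^{-2}$ (Corollary 1).
4. Below $n^{1/3}$ there is an unavoidable worst-case cost for having to find the roughness. We determine its order, and the same band attains it (Theorem 4).

To our knowledge, neither this identification criterion nor the optimal width of a band under (1) was known. Several underlying ideas have precedents. Identification through unequal smoothness is the basis of regression discontinuity and kink designs (Hahn et al. 2001; Card et al. 2015; Porter and Yu 2015; Noack and Rothe 2024) and of work on spatial confounding (Paciorek 2010; Datta and Stein 2025; Huang 2026). The closest quantitative result is that of Armstrong et al. (2020), which builds on Donoho (1994). In a Gaussian partially linear model, they obtain optimal weights for the coefficient of an *observed* regressor from the residuals of a penalized fit like (4). We borrow that duality. Here the counterpart of the regressor is unobserved, depends nonlinearly on $g$, $\gamma$ and the outcome law, and may be too faint to estimate. Our band inverts tests, following Anderson and Rubin (1949), and one of the tests is a multiscale constraint of the kind used by Davies et al. (2009). Judging a confidence set separately at each law follows Cai et al. (2013).

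Section 2.1 contains the identification result and the lower bound, and Sect. 2.2 the band and its optimality. Section 3 works out three examples. The proofs are in the Appendix.

## 2 Main results and methodology

### 2.1 The framework, identification, and a lower bound

We condition on the covariates $0\le x_1<\dots<x_n\le1$. The pairs $(Y_i,\Delta_i)$ are independent, $Y_i$ has law $F_{x_i}$ on $[0,1]$, and (1) holds. A law is thus a triple $P=(F,g,\gamma)$. The *incomplete data* are $(\Delta_i,\Delta_iY_i)$, $i\le n$. Afterwards, the responses of at most $N$ nonrespondents may be collected, where $0\le N\le n$. They may be chosen sequentially, by any randomized rule.

Fix an integer $s\ge2$. Let $W^s$ consist of the functions on $[0,1]$ with a Lipschitz derivative of order $s-1$, and put $\|u\|_s=\max_{0\le j\le s}\|u^{(j)}\|_\infty$. For functions of two variables, the maximum is over all partial derivatives of order at most $s$. Fix constants $D\ge1$ and $L>4$.

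**Assumption (A)** Each subinterval of $[0,1]$ of length $\ell\ge n^{-1/2}$ contains between $n\ell/D$ and $Dn\ell$ of the $x_i$.

**Assumption (B)** For every $\phi\in C^\infty[0,1]$, $\ \|x\mapsto\int\phi\,dF_x\|_s\le L\|\phi\|_s$. Each $F_x$ has variance at least $1/L$.

**Assumption (C)** The function $g$ is right-continuous on $[0,1)$ and left-continuous at 1. Each of $|\gamma|$, $\|g\|_\infty$ and
$$V_4(g)=\sup_{t_0<\dots<t_k}\Big(\sum_{j}|g(t_j)-g(t_{j-1})|^4\Big)^{1/4}$$
is at most $L$.

For iid covariates with a density bounded away from zero and infinity, (A) holds for some $D$ with probability tending to one. Assumption (B) implies $\|m\|_s\le L$. It does not require $Y$ to have a density, and it covers smooth binary regression and smooth location-scale models with bounded errors. Assumption (C) allows functions of bounded variation, Hölder functions of order $1/4$, and their sums.

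Let $\mathcal P(L)$ be the set of laws satisfying (B) and (C), and put $\mathcal P=\bigcup_L\mathcal P(L)$. Call two laws *equivalent* if they give $(\Delta,\Delta Y)$ the same distribution at almost every $x$.

**Theorem 1** *Let $P=(F,g,\gamma)\in\mathcal P$.*

*(i) If $g\notin W^s$, every equivalent law in $\mathcal P$ has the same $\gamma$ and $F$, and hence the same $m$.*

*(ii) If $g\in W^s$, then for every $\gamma'\ne\gamma$ there is an equivalent law in $\mathcal P$ with parameter $\gamma'$ whose regression function differs from $m$ at every point.*

A band $\mathcal B$ is a data-dependent family of intervals $\mathcal B(x)$, $x\in[0,1]$. Its width $\operatorname{wd}(\mathcal B)$ is the supremum of their lengths. Fix $\alpha\in(0,1/2)$, and call $\mathcal B$ *honest* if
$$P\{m(x)\in\mathcal B(x)\text{ for all }x\}\ge1-\alpha\quad\text{for every }P\in\mathcal P(L).$$
Lower bounds are stated for laws strictly inside the model, meaning laws in $\mathcal P(L_0)$ for a fixed $L_0$ with $4\le L_0<L$. We also fix an arbitrarily small $\alpha'>0$. In Theorems 2–4, the positive constants $c$, $C$ and $n_0$ depend only on $(s,D,L,L_0,\alpha,\alpha')$.

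**Theorem 2** *Suppose that (A) holds and $n\ge n_0$. For every follow-up rule, every honest band $\mathcal B$ and every $P\in\mathcal P(L_0)$,*
$$P\Big\{\operatorname{wd}(\mathcal B)\ge c\big[\rho_n+\{N+K_n(g)^2\}^{-1/2}\big]\Big\}\ge1-2\alpha-\alpha'.$$

The bound holds at each law separately, so it applies even to an honest band that was designed to be narrow at that particular law.

### 2.2 The proposed band and its width

Put $M=\lfloor n/4\rfloor$ and $\xi_k=x_{4k}$. Block $k$ consists of a *pilot pair* $(4k-3,4k-2)$ and a *main pair* $(i,j)=(4k-1,4k)$. For $|a|\le L$ define
$$\begin{aligned}A_k(a)&=\Delta_je^{aY_j}\{\Delta_iY_i+(1-\Delta_i)Y_j\}+\Delta_ie^{aY_i}\{\Delta_jY_j+(1-\Delta_j)Y_i\},\\ B_k(a)&=\Delta_ie^{aY_i}+\Delta_je^{aY_j},\qquad\qquad\Psi_k(a,u)=A_k(a)-B_k(a)u(\xi_k).\end{aligned}\tag{6}$$
Each member of the pair serves as a donor for the other. Because of this symmetry, the oscillation of $g$ enters $E\Psi_k(\gamma,m)$ only through its square. This explains the exponent 4 in (C). The same effect occurs in difference-based variance estimation (Wang et al. 2008).

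We identify a function with its vector of values at $\xi_1,\dots,\xi_M$ and write $\|\cdot\|$ for the Euclidean norm. Products and quotients of vectors are coordinatewise. For $1\le r\le M$, cut $\{1,\dots,M\}$ into runs of $r$ consecutive indices, the last run absorbing the remainder. Let $\Pi_r$ replace each coordinate by its run average. Put
$$\Pi=\Pi_{\lceil\sqrt n\rceil},\qquad [f]=\|f-\Pi f\|,$$
and call the runs of $\Pi$ *groups*. The pilot pairs supply two kinds of weights, both involving a small constant $\eta>0$.

*Weights for roughness between groups.* Let $A^0(a)$ and $B^0(a)$ be the vectors (6) computed from the pilot pairs, and put
$$\widehat\beta(a)=\max\Big\{\Pi B^0(a),\frac{e^{-L}}{1+e^{2L}}\Big\},\qquad\widehat m_a=\frac{\Pi A^0(a)}{\widehat\beta(a)}.$$
The formula $\mathcal K(f)=\inf_u\{\|f-u\|+\|u\|_s\}$ defines a norm on $\mathbb R^M$. Let $\Gamma$ be an equally spaced grid from $-L$ to $L$ with mesh $\eta$. For distinct $a_1,a_2\in\Gamma$, put $\widehat\theta=(\widehat m_{a_1}-\widehat m_{a_2})/(a_1-a_2)$. Let $v$ be the shortest vector with
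$$\langle v,\widehat\theta\rangle=\mathcal K(\widehat\theta),\qquad|\langle v,f\rangle|\le\mathcal K(f)\quad\text{for all }f\in\mathbb R^M.\tag{7}$$
Such a vector exists by the Hahn–Banach theorem. It satisfies $\|v\|\le1$ and $|\langle v,u\rangle|\le\|u\|_s$. Let $\mathcal V$ be the set of these vectors, whose number is bounded independently of $n$.

*Weights for roughness within groups.* Put $\delta_k=1-\Delta_{4k-3}$, $\delta_k'=1-\Delta_{4k-2}$ and $\widehat V=\langle\delta-\Pi\delta,\delta'\rangle$. Let $\widehat r$ be the largest power of 2 not exceeding $\min\{M,\max(1,\eta\widehat V^2/n)\}$. With $w=\Pi_{\widehat r}\,\delta$, define
$$S(a)=\sum_{\text{groups }G}\frac1{\#G}\sum_{k<l\text{ in }G}(w_k-w_l)\{A_k(a)B_l(a)-A_l(a)B_k(a)\}.\tag{8}$$

If $N\ge1$, follow up a simple random sample of $N$ nonrespondents, or all of them if there are fewer. Let $\bar Y^*$ be the average of all $n$ responses after each initially missing one has been replaced by the follow-up mean.

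Let $\widehat{\mathcal C}$ be the set of pairs $(a,u)$ with $|a|\le L$ and $\|u\|_s\le L$ that satisfy
$$\Big|\sum_{k\in I}\Psi_k(a,u)\Big|\le\Lambda\sqrt{\#I\,\log n}\quad\text{for all intervals }I\subset\{1,\dots,M\},\tag{T1}$$
$$\big|\langle v,\Psi(a,u)/\widehat\beta(a)\rangle\big|\le\Lambda\quad\text{for all }v\in\mathcal V,\tag{T2}$$
$$|S(a)|\le\Lambda[w],\tag{T3}$$
$$\Big|n^{-1}\sum_{i=1}^nu(x_i)-\bar Y^*\Big|\le\Lambda N^{-1/2}\quad\text{if }N\ge1.\tag{T4}$$
The proposed band $\widehat{\mathcal B}(x)$ is the smallest interval containing $\{u(x):(a,u)\in\widehat{\mathcal C}\}$, or $\{0\}$ if $\widehat{\mathcal C}$ is empty. For fixed $a$, all the constraints are convex in $u$. Put
$$\varepsilon_n(K,N)=\min\Big\{\frac1{\sqrt{1+N}},\ \frac1K+\frac n{K^4}\Big\}.\tag{9}$$

**Theorem 3** *There are constants $\eta=\eta(s,D,L)$ and $\Lambda=\Lambda(s,D,L,\alpha)$ such that, under (A) and for $n\ge n_0$, the band $\widehat{\mathcal B}$ is honest. Moreover, for every $P\in\mathcal P(L)$, with probability at least $1-\alpha'$,*
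$$\sup_{(a,u)\in\widehat{\mathcal C}}\big\{|a-\gamma|+\|u-m\|_\infty\big\}\le C\big[\rho_n+\varepsilon_n(K_n(g),N)\big].$$
*On this event, $\operatorname{wd}(\widehat{\mathcal B})$ is at most twice the right side.*

If $K_n(g)\ge n^{1/3}$, or if $N\ge K_n(g)^2$, this bound has the order (5). By Theorem 2, no honest band then has a smaller order of width at the law in question, provided that it lies in $\mathcal P(L_0)$. The following two characterizations need no restriction on $K_n(g)$.

**Corollary 1** *Suppose that (A) holds for all large $n$.*

*(i) Let $P_n\in\mathcal P(L_0)$ have baseline function $g_n$, and let $N=N_n$. Honest bands of width $\mathcal O_p(\rho_n)$ under $P_n$ exist if and only if*
$$\liminf_{n\to\infty}\rho_n^2\{N_n+K_n(g_n)^2\}>0.$$
*In that case $\widehat{\mathcal B}$ is such a band.*

*(ii) Let $P\in\mathcal P(L_0)$ be fixed and $N=0$. Honest bands of width $o_p(1)$ under $P$ exist if and only if $g\notin W^s$. In that case $\widehat{\mathcal B}$ is such a band.*

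**Remark 1** Let $(\widehat\gamma,\widehat m)$ be a pair that belongs to $\widehat{\mathcal C}$ for the smallest possible $\Lambda$; one exists by compactness. For every $\alpha$ it lies in the corresponding set $\widehat{\mathcal C}$ whenever that set is nonempty. The proof of Theorem 3 shows that the set contains $(\gamma,m)$ with probability at least $1-\alpha$. Hence both $|\widehat\gamma-\gamma|$ and the maximal deviation $\|\widehat m-m\|_\infty$ are $\mathcal O_p(\rho_n+\varepsilon_n(K_n(g),N))$. Under the condition of Corollary 1(i), $\widehat\gamma$ therefore satisfies (2), possibly with $N=0$. If instead $g\in W^s$, Theorem 1(ii) shows that the incomplete data do not identify $\gamma$. Mojirsheibani (2022) assumes a twice differentiable mechanism, so with $s=2$ his condition (2) needs outside information or further restrictions.

**Remark 2** Assumption (B) is an identifying assumption, like continuity in a regression discontinuity design. It fails if whatever disturbs the response rate also disturbs the outcome law abruptly. Roughness of $g$, by contrast, is never assumed: if $g$ is smooth, the band remains honest and is wide. As usual for honest bands, $s$ and $L$ must be specified. Our results concern orders of magnitude, and we have not optimized $\eta$, $\Lambda$ or $C$.

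#### 2.2.1 The cost of faint roughness

For $K<n^{1/3}$, the term $n/K^4$ in (9) exceeds $1/K$. This term cannot be removed. Roughness may be spread over many features, each too small to locate, much as with many weak instruments (Mikusheva and Sun 2022).

**Theorem 4** *Suppose that (A) holds and $n\ge n_0$. Let $\kappa\ge1$ be such that $\mathcal P_\kappa=\{P\in\mathcal P(L_0):K_n(g)\ge\kappa\}$ is nonempty; this includes all $\kappa\le n^{1/3}$. For every follow-up rule and every honest band $\mathcal B$, there is a $P\in\mathcal P_\kappa$ with*
$$P\big\{\operatorname{wd}(\mathcal B)\ge c[\rho_n+\varepsilon_n(\kappa,N)]\big\}\ge1-2\alpha-\alpha'.$$
*If $\kappa\ge n^{1/4}$, this $P$ can be chosen with $K_n(g)\le C\kappa$.*

Thus the minimax width over $\mathcal P_\kappa$ has order $\rho_n+\varepsilon_n(\kappa,N)$, and $\widehat{\mathcal B}$ attains it for all $\kappa$ at once. Without follow-up there are four regimes.

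| Roughness $\kappa$ | Minimax order of width |
|---|---|
| $\kappa\le n^{1/4}$ | $1$ |
| $n^{1/4}\le\kappa\le n^{1/3}$ | $n/\kappa^4$ |
| $n^{1/3}\le\kappa\le1/\rho_n$ | $1/\kappa$ |
| $\kappa\ge1/\rho_n$ | $\rho_n$ |

In particular, if $N=0$ and $n^{1/4}\le\kappa=o(n^{1/3})$, no honest band attains (5) at all laws with $K_n(g)\asymp\kappa$.

## 3 Examples

We evaluate the bounds for three kinds of mechanism. Throughout, $N=0$, the law $P\in\mathcal P(L_0)$ is fixed, and constants may depend on it.

**Example 1 (a jump).** Suppose that $g$ is discontinuous at some $x_0\in(0,1)$, and write $K=K_n(g)$. By Lemma 2(i) and (10) in the Appendix, there is a $u$ with $\sum_i[g(x_i)-u(x_i)]^2\le CK^2$ and $\|u'\|_\infty\le CK^{1/s}$. The value $u(x_0)$ misses one of the one-sided limits of $g$ by at least half the jump. So $|g-u|\ge c$ on an interval of length $cK^{-1/s}$. Since $K\le C\sqrt n$, (A) applies and gives $K^2\ge cnK^{-1/s}$, that is,
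$$K\ge cn^{s/(2s+1)}.$$
By Corollary 1(i), $\widehat{\mathcal B}$ has width $\mathcal O_p(\rho_n)$, the same order as with no missing data.

**Example 2 (roughness everywhere).** Let $s=2$ and $x_i=i/n$, and let $h\asymp n^{-1/4}$ be a multiple of $1/n$. Suppose that $g$ is Hölder of order $p\in[1/4,1)$, and that its vector of second differences at lag $h$ has norm at least $c\sqrt n\,h^p$. For any $u$, that norm is at most
$$4\Big(\sum_i[g(x_i)-u(x_i)]^2\Big)^{1/2}+\sqrt n\,h^2\|u\|_s.$$
This bounds $K_n(g)$ from below, and smoothing $g$ at bandwidth $h$ bounds it from above. The result is $K_n(g)\asymp n^{(2-p)/4}$. The optimal width at this law, attained by $\widehat{\mathcal B}$, has order $\rho_n$ for $p\le2/5$ and $n^{-(2-p)/4}$ for $2/5<p\le2/3$. For $2/3<p<1$, the width of $\widehat{\mathcal B}$ is $\mathcal O_p(n^{p-1})$.

**Example 3 (a kink).** Suppose that $g$ is of class $W^s$ on each side of $x_0\in(0,1)$, and that its first discontinuous derivative has order $j$, where $1\le j<s$. Smoothing the singularity over a length $n^{-1/(2s+1)}$ gives $K_n(g)\le Cn^{(s-j)/(2s+1)}$. Hence no honest band has a smaller order of width than $n^{-(s-j)/(2s+1)}$.

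Our band comes within a logarithmic factor of this, even if $K_n(g)<n^{1/3}$. We use the notation of the proof of Theorem 3. Since $g$ is Lipschitz, (13) gives $\|\epsilon(a)\|\le C$, so the last term of (20) can be dropped. On each side of $x_0$, the function $e=t\theta_a-h$ has $\|e\|_s\le C$. The interpolation argument of Step 1, followed by (10), gives $|e^{(j)}|\le C\rho_n^{1-j/s}$ on each side. But $e^{(j)}$ jumps at $x_0$ by $t\,\partial_z\theta_a$ times the jump of $g^{(j)}$. Therefore $|t|\le C\rho_n^{1-j/s}$, and (21) gives
$$\operatorname{wd}(\widehat{\mathcal B})=\mathcal O_p\big((\log n/n)^{(s-j)/(2s+1)}\big).$$

## Appendix: Proofs

We begin with notation and five lemmas, whose proofs follow those of the theorems. The constants $c_0,C_0$ depend only on $(s,D,L)$, while $c,C$ may also depend on $(L_0,\alpha,\alpha')$. All may change from line to line, and $n$ is large. Put $Z=4L+4$.

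On an interval $J$ of length $\ell$, the Landau–Kolmogorov inequality (DeVore and Lorentz 1993, Chap. 2) states that
$$\ell^j\sup_J|u^{(j)}|\le C_0\big(\sup_J|u|+\ell^s\|u\|_s\big),\qquad0\le j\le s.\tag{10}$$
If $\|u\|_\infty\le Z$, it gives $\|u^{(j)}\|_\infty\le C_0(1+\|u\|_s)^{j/s}$. For $\Phi$ defined on $[0,1]\times[-Z,Z]$, the chain rule then yields
$$\|\Phi(\cdot,u(\cdot))\|_s\le C_0\|\Phi\|_s(1+\|u\|_s).\tag{11}$$

Fix $P\in\mathcal P(L)$ and put $\pi_z(y)=1/(1+e^{z+\gamma y})$. Define the following functions of $(x,z)$:
$$q=\int(1-\pi_z)\,dF_x,\qquad b_a=\int\pi_ze^{ay}\,dF_x,\qquad\mu_a=\frac1{b_a}\int\pi_zye^{ay}\,dF_x,\qquad m_a=\int\pi_zy\,dF_x+q\mu_a.$$
When $z$ is omitted it equals $g(x)$, which agrees with (3). Let $\theta_{a,a'}=(m_a-m_{a'})/(a-a')$, extended by continuity to $a=a'$, and let $\theta_a=\theta_{a,\gamma}$. Since $1-\pi_z=\pi_ze^{z+\gamma y}$, we have $m_\gamma(x,z)=m(x)$, and so
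$$m_a(x,z)=m(x)+(a-\gamma)\theta_a(x,z).\tag{12}$$

**Lemma 1** *Let $|a|,|a'|\le L$. On $[0,1]\times[-Z,Z]$, the functions $q,b_a,\mu_a,m_a,\theta_{a,a'}$ and their first derivatives in $a$ and $a'$ have $\|\cdot\|_s\le C_0$. Each of*
$$q,\quad b_a,\quad\theta_a,\quad\partial_zq,\quad\partial_z\theta_a$$
*is at least $c_0$. There is a function $\Upsilon_a$ on $[0,1]\times\mathbb R$ with $\|\Upsilon_a\|_s\le C_0$ and $\Upsilon_a(x,\theta_a(x,z))=z$ for $|z|\le L$.*

**Lemma 2** *Let $f\in\mathbb R^M$ with $\max_k|f_k|\le L$.*

*(i) There is a $u$ with $\|u\|_\infty\le Z$ and $\|f-u\|+\|u\|_s\le C_0(1+\mathcal K(f))$. The same holds with $x_1,\dots,x_n$ in place of $\xi_1,\dots,\xi_M$.*

*(ii) For $\Phi$ on $[0,1]\times[-Z,Z]$, one has $\mathcal K(\Phi(\cdot,f))\le C_0\|\Phi\|_s(1+\mathcal K(f))$.*

**Lemma 3** *Let $P\in\mathcal P(L_1)$ with $L_1\le L$. Let $u\in W^s$ with $\|u\|_\infty\le Z$, and let $|\gamma+t|\le L$. There is a law*
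$$P'\in\mathcal P\big(L_1+C_0|t|(1+\|u\|_s)\big)$$
*with parameter $\gamma+t$ and regression function $m(x)+t\theta_{\gamma+t}(x,u(x))$. At each $x$, the absolute log-likelihood ratio of $P'$ to $P$ is at most $C_0|t||g(x)-u(x)|$ for $(\Delta,\Delta Y)$, and at most $C_0|t|$ for $Y$ given $\Delta=0$.*

For the next two lemmas, attach any leftover design points to block $M$. Let $\ell_k$ be the length of the interval spanned by block $k$, and let $o_k$ be $\ell_k$ plus the oscillation of $g$ on that interval. By (C), $\sum o_k^4\le C_0$, and so $\|o\|\le C_0n^{1/4}$. Put
$$\beta_k(a)=EB_k(a),\qquad d_k(a)=EA_k(a)/\beta_k(a),\qquad H=[g],$$
$$\mathcal E_a(f,f')=\sum_G\frac1{\#G}\sum_{k<l\text{ in }G}\beta_k(a)\beta_l(a)(f_k-f_l)(f_k'-f_l').$$
Without the factors $\beta_k\beta_l$, the form $\mathcal E_a(f,f)$ would equal $[f]^2$. Hence $|\mathcal E_a(f,f')|\le C_0[f][f']$. By (A), each group spans a length at most $C_0n^{-1/2}$, so $[\xi]+[m]\le C_0$.

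**Lemma 4** *With $t=a-\gamma$,*
$$d(a)=m+t\theta_a+\epsilon(a),\qquad|\epsilon_k(a)|\le C_0(\ell_k+o_k^2+|t|o_k).\tag{13}$$
*Consequently, for every index set $I$,*
$$\|\epsilon(a)\|\le C_0(1+|t|n^{1/4}),\qquad\sum_{k\in I}|\epsilon_k(a)|\le C_0\{(\#I)^{1/2}+|t|(\#I)^{3/4}\}.\tag{14}$$
*Furthermore,*
$$[d(a)]+[\partial_ad(a)]\le C_0(H+n^{1/4}),\qquad\|g-\Pi_rg\|+\|q-\Pi_rq\|\le C_0(nr)^{1/4},\tag{15}$$
$$E\sup_a\|\widehat\beta(a)-\beta(a)\|+\sup_aE\|\widehat m_a-m_a\|\le C_0(H+n^{1/4}).\tag{16}$$

**Lemma 5** *Let $E^0$ denote expectation given the pilot pairs, and put $\widetilde\Psi=\Psi-E\Psi$. Suprema are over $|a|\le L$ and $\|u\|_s\le L$. With probability at least $1-1/n$, for all intervals $I$,*
$$\sup_{a,u}\Big|\sum_{k\in I}\widetilde\Psi_k(a,u)\Big|\le C_0\sqrt{\#I\,\log n}.\tag{17}$$
*Also,*
$$E^0\sup_{a,u}\big|\langle v,\widetilde\Psi(a,u)/\widehat\beta(a)\rangle\big|\le C_0\quad\text{for each }v\in\mathcal V,\tag{18}$$
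$$E^0\sup_a\big|S(a)-\mathcal E_a(w,d(a))\big|\le C_0[w].\tag{19}$$

**Proof of Theorem 1** (i) Let $P'$ be equivalent to $P$, with parameter $\gamma'$ and regression function $m'$. Choose $L$ so that both laws lie in $\mathcal P(L)$. The curve (3) depends only on the law of the incomplete data. So by (12), $m'=m+(\gamma'-\gamma)\theta_{\gamma'}$ almost everywhere. If $\gamma'\ne\gamma$, then
$$g(x)=\Upsilon_{\gamma'}\Big(x,\frac{m'(x)-m(x)}{\gamma'-\gamma}\Big)$$
almost everywhere, and hence everywhere by one-sided continuity. This puts $g$ in $W^s$, a contradiction. Thus $\gamma'=\gamma$.

The measure $F_x$ is the observable measure $\pi_{g(x)}F_x$ multiplied by $1+e^{\gamma y}q(x)/b_\gamma(x)$. Therefore $F_x'=F_x$ for almost all $x$, and for all $x$ by (B).

(ii) Enlarge $L$ so that $|\gamma'|\le L$, and apply Lemma 3 with $u=g$ and $t=\gamma'-\gamma$. The regression functions differ everywhere because $\theta_{\gamma'}\ge c_0$. □

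**Proof of Theorem 2** We use the following observation. Let $\bar P'$ be a finite mixture of laws in $\mathcal P(L)$ whose regression functions are all at uniform distance at least $\varepsilon$ from $m$. Suppose that the laws of the data under $P$ and $\bar P'$ are within $\alpha'$ in total variation. An honest band contains one of these functions with $\bar P'$-probability at least $1-\alpha$. So with $P$-probability at least $1-2\alpha-\alpha'$ it contains one of them as well as $m$, and then its width is at least $\varepsilon$. It suffices to apply this to each term of (5) separately.

Put $K=K_n(g)$. Take $u$ from Lemma 2(i), applied to $g$ on the full design, and let $t=c_1(N+K^2)^{-1/2}$. For small $c_1$, the law $P'$ of Lemma 3 lies in $\mathcal P(L)$. Its regression function exceeds $m$ by at least $c_0t$.

A log-likelihood ratio bounded in absolute value by $b\le C_0$ gives a Kullback–Leibler divergence of at most $C_0b^2$. Given the incomplete data, the missing responses are independent, and the follow-up rule is the same under both laws. By the chain rule, the divergence for all the data is at most
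$$C_0t^2\Big(\sum_i[g(x_i)-u(x_i)]^2+N\Big)\le C_0c_1^2.$$
Pinsker's inequality gives the second term of (5).

For the first term, put $\ell=\rho_n^{1/s}$. Fix a smooth $\psi\ge0$ supported in $(0,1)$ with maximum 1. For $0\le j<\lfloor1/\ell\rfloor$, let
$$\psi_j(x)=c_1\rho_n\psi(x/\ell-j),\qquad dF_x^j=\{1+\psi_j(x)(y-m(x))\}\,dF_x.$$
Since $\|\psi_j\|_s\le C_0c_1$, the law $(F^j,g,\gamma)$ lies in $\mathcal P(L)$ for small $c_1$. Its regression function is at distance at least $c_1\rho_n/L$ from $m$.

The complete-data likelihood ratios of these laws involve disjoint sets of observations, so they are independent under $P$. Each has second moment at most $\exp(Dn\ell c_1^2\rho_n^2)=n^{Dc_1^2}$. The $\chi^2$-divergence of their uniform mixture from $P$ is therefore at most $n^{Dc_1^2}/\lfloor1/\ell\rfloor$, which tends to zero for small $c_1$. □

**Proof of Theorem 3** *Coverage.* We have $E\Psi(a,u)=\beta(a)\{d(a)-u\}$. At the true pair this equals $\beta(\gamma)\epsilon(\gamma)$, whose norm is at most $C_0$ by (14). So the sums in (T1) have means bounded by $C_0\sqrt{\#I}$, and those in (T2) have conditional means bounded by $C_0$. Also,
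$$|\mathcal E_\gamma(w,d(\gamma))|\le C_0[w]([m]+\|\epsilon(\gamma)\|)\le C_0[w].$$
Finally, $E\{\bar Y^*-n^{-1}\sum m(x_i)\}^2\le1/N+1/n\le2/N$. By Lemma 5 and Markov's inequality, $(\gamma,m)\in\widehat{\mathcal C}$ with probability at least $1-\alpha$ once $\Lambda$ is large, given $\eta$. Below, $\eta$ is chosen in terms of constants $c_0,C_0$ only.

*Width.* We discard a bounded number of events of total probability at most $\alpha'$. Outside them, (17) holds, and each random quantity whose expectation has been bounded is at most $C$ times that bound. None of these events depends on $(a,u)$. Take any $(a,u)\in\widehat{\mathcal C}$ and put
$$t=a-\gamma,\qquad h=u-m,\qquad K=K_n(g).$$
Note that $\|h\|_s\le2L$.

*Step 1: reduction to $t$.* Let $J\subset[0,1]$ be an interval of length $\ell\ge n^{-1/2}$. Let $\operatorname{av}_J$ denote the average over $\xi_k\in J$ with weights $\beta_k(a)$. By (T1), (17), (14) and (A),
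$$|\operatorname{av}_J(h-t\theta_a)|\le C\Big\{\Big(\frac{\log n}{n\ell}\Big)^{1/2}+\frac{|t|}{(n\ell)^{1/4}}\Big\}.\tag{20}$$
Take $\ell=\rho_n^{1/s}$. Every interval of length $\ell$ then contains a point where $|h|\le C(\rho_n+|t|)$. Any $x$ lies in an interval of length $(2s-1)\ell$, in which we can choose $s$ such points at mutual distances at least $\ell$. Lagrange interpolation at these points, with remainder at most $C\ell^s$, gives
$$\|h\|_\infty\le C(\rho_n+|t|).\tag{21}$$
It remains to prove $|t|\le C\varepsilon_n(K,N)$ when $|t|\ge C_1\rho_n$, for a large constant $C_1\ge1$. In that case $\|h\|_\infty\le C|t|$.

*Step 2: the follow-up sample.* By (10), $\|h'\|_\infty\le C|t|^{1-1/s}$. Apply (20) to an interval $J\ni x$ of length $c_1|t|^{1/s}$. This gives
$$|h(x)/t-\operatorname{av}_J\theta_a|\le C\big(c_1+c_1^{-1/2}C_1^{-1}+n^{-1/8}\big).$$
Choose $c_1$ small and then $C_1$ large. Since $\theta_a\ge c_0$, we obtain $h(x)/t\ge c_0/2$ for all $x$. If $N\ge1$, (T4) gives $|n^{-1}\sum h(x_i)|\le CN^{-1/2}$. Hence $|t|\le C(1+N)^{-1/2}$, and this is trivially true for $N=0$.

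*Step 3: roughness between groups.* Comparing each design point with the point $\xi_k$ of its block shows that $K\le C_0(\mathcal K(g)+n^{1/4})$. Since $g=\Upsilon_a(\cdot,\theta_a)$, Lemma 2(ii) gives
$$\mathcal K(\theta_a)\ge c_0\mathcal K(g)-1.$$
Choose distinct $a_1,a_2\in\Gamma$ within $2\eta$ of $a$ and $\gamma$, respectively, and let $\widehat\theta$ and $v$ be as in (7). By Lemma 1, $\|\theta_{a_1,a_2}-\theta_a\|_s\le C_0\eta$ as a function of $(x,z)$. Lemma 2(ii) and (16) now give
$$\mathcal K(\widehat\theta-\theta_a)\le C_0\eta(1+\mathcal K(g))+C(H+n^{1/4}),$$
where only the last constant depends on $\eta$. For $\eta$ small enough, (7) yields
$$\langle v,\theta_a\rangle\ge\mathcal K(\theta_a)-2\mathcal K(\widehat\theta-\theta_a)\ge c_0K-C(H+n^{1/4}).$$

By (T2) and (18),
$$\big|\big\langle v,(\beta/\widehat\beta)(t\theta_a-h+\epsilon)\big\rangle\big|\le C.$$
The term $\epsilon$ contributes at most $C(1+|t|n^{1/4})$. Since $\|t\theta_a-h\|_\infty\le C|t|$, replacing $\beta/\widehat\beta$ by 1 in the other terms costs at most $C|t|(H+n^{1/4})$, by (16). Finally, $|\langle v,h\rangle|\le2L$. Therefore
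$$|t|\{c_0K-C(H+n^{1/4})\}\le C.\tag{22}$$

*Step 4: roughness within groups.* Suppose that $H\ge C_2n^{1/4}$ with $C_2$ large. We claim that
$$|t|\le C(H^{-1}+nH^{-4}).\tag{23}$$
By Lemma 1, for $f=q$ and for $f=\theta_a$,
$$f_k-f_l=\sigma_{kl}(g_k-g_l)+\mathcal O(|\xi_k-\xi_l|),\qquad c_0\le\sigma_{kl}\le C_0.$$
Since $[\xi]\le C_0$, it follows that
$$c_0H\le[q]\le C_0H,\qquad[\theta_a]\le C_0H,\qquad\mathcal E_a(q,\theta_a)\ge c_0H^2.$$

The vectors $E\delta$ and $E\delta'$ are within $C_0n^{1/4}$ of $q$. Hence $E\widehat V=[q]^2+\mathcal O(Hn^{1/4})$. Changing one indicator changes $\widehat V$ by at most 1, so $\operatorname{Var}\widehat V\le n$ by the Efron–Stein inequality. For large $C_2$ we may therefore assume that $[q]^2/2\le\widehat V\le2[q]^2$. Moreover, $H^4/n\le C_0\sqrt n$ by (15). So neither truncation in the definition of $\widehat r$ is active, and $\widehat r$ belongs to the set $\mathcal R$ of powers of 2 in $[c_0\eta H^4/n,\ C_0\eta H^4/n]$. This set is nonrandom and has bounded cardinality.

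For $r\in\mathcal R$ write
$$\Pi_r\delta=q+e_r+\zeta_r,\qquad e_r=\Pi_rE\delta-q,\qquad\zeta_r=\Pi_r(\delta-E\delta).$$
By (15), $\|e_r\|\le C_0(nr)^{1/4}\le C_0\eta^{1/4}H$. Also $E\|\zeta_r\|^2\le M/r\le Cn^2/H^4$, and $E\langle\zeta_r,f\rangle^2\le\|f\|^2$ for every fixed $f$.

We can write $\mathcal E_a(\zeta_r,d(a))=\langle\zeta_r,f(a)\rangle$, where $f(a)$ is nonrandom and $\|f(a)\|+\|\partial_af(a)\|\le C_0H$ by (15). Every Lipschitz function $T$ on $[-L,L]$ satisfies
$$\sup_a|T(a)|\le|T(0)|+\int_{-L}^L|T'(a)|\,da.\tag{24}$$
Thus $E\sup_a|\mathcal E_a(\zeta_r,d(a))|\le C_0H$. After a union bound over $\mathcal R$, we may assume that
$$[w]\le C(H+n/H^2),\qquad\sup_a|\mathcal E_a(\zeta_{\widehat r},d(a))|\le CH.$$

On the other hand, (13) and (14) give
$$|\mathcal E_a(q+e_{\widehat r},d(a))|\ge|t|(c_0-C_0\eta^{1/4})H^2-C_0H(1+|t|n^{1/4}).$$
For $\eta$ small and $C_2$ large, the right side is at least $c_0|t|H^2-C_0H$. By (T3) and (19), $|\mathcal E_a(w,d(a))|\le C[w]$. Together these bounds give $|t|H^2\le C(H+n/H^2)$, which is (23).

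*Step 5: conclusion.* Take $c_2$ small and then $C_3$ large. If $K\le C_3n^{1/4}$, then $|t|\le2L\le CnK^{-4}$. If $K>C_3n^{1/4}$ and $H\le c_2K$, then (22) gives $|t|\le C/K$. In the remaining case $H>c_2K\ge C_2n^{1/4}$, and (23) applies. So $|t|\le C(K^{-1}+nK^{-4})$ in all cases. With Step 2 and (21), this proves the theorem. □

**Proof of Corollary 1** Part (i) follows from Theorems 2 and 3, because $n^{1/3}=o(1/\rho_n)$.

For (ii), if $g\in W^s$, then $K_n(g)\le1+\|g\|_s$ and Theorem 2 applies. Now let $g\notin W^s$. With probability at least $1-1/n$, every member of $\widehat{\mathcal C}$ satisfies the nonrandom inequalities (20). By (21), it suffices to show that the supremum of $|t|$ over their solutions tends to zero.

If it does not, then by the Arzelà–Ascoli theorem some subsequence of solutions has $t_n\to t\ne0$ and $h_n\to h\in W^s$ uniformly. Let $x$ be a continuity point of $g$. Applying (20) to intervals of length $n^{-1/4}$ containing $x$ gives $h(x)=t\theta_{\gamma+t}(x)$. Since $V_4(g)<\infty$, this holds for all but countably many $x$. Hence $g=\Upsilon_{\gamma+t}(\cdot,h/t)\in W^s$, a contradiction. □

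**Proof of Theorem 4** If $\mathcal P_\kappa$ is nonempty, multiplying $g$ by a suitable factor in $[0,1]$ produces a member with $K_n(g)=\kappa$. Theorem 2 at this law settles the cases $\kappa\ge n^{1/3}$ and $\rho_n\ge\varepsilon_n(\kappa,N)$. It remains to take $\kappa\le n^{1/3}$ and to produce a member of $\mathcal P_\kappa$ with the lower bound $c\min\{(1+N)^{-1/2},n/\kappa^4\}$. We use random signs, as in Ingster and Suslina (2003), under both hypotheses.

*The laws.* Put $r=\lceil16\kappa^4/n\rceil\le17n^{1/3}$ and $\omega=(r/n)^{1/4}$, so that $r\omega^2\le C_0$. Form $J=\lfloor n/(2r)\rfloor$ runs of $2r$ consecutive design points. For $\sigma\in\{-1,1\}^J$, let $g_\sigma$ equal $\sigma_j\omega$ on the first half of run $j$, $-\sigma_j\omega$ on the second half, and 0 at leftover points. Extend it to a right-continuous step function that jumps only at midpoints between design points. Then $V_4(g_\sigma)^4\le(2\omega)^4n/r=16$.

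Let $P_\sigma$ have baseline function $g_\sigma$, parameter $\gamma=0$, and Bernoulli$(1/2)$ responses. It lies in $\mathcal P(4)$. For any $u$ we have $|\sum_ig_\sigma(x_i)u(x_i)|\le\omega r\|u\|_s$. Since $r\le\sqrt n$,
$$\frac{n\omega^2}2\le\sum_ig_\sigma(x_i)^2\le\omega\sqrt n\Big\{\Big(\sum_i[g_\sigma(x_i)-u(x_i)]^2\Big)^{1/2}+\|u\|_s\Big\}.$$
So $K_n(g_\sigma)\ge(nr)^{1/4}/2\ge\kappa$. Taking $u=0$ gives $K_n(g_\sigma)\le1+(nr)^{1/4}$, which is at most $C\kappa$ if $\kappa\ge n^{1/4}$.

Let $P_\sigma'$ be given by Lemma 3 with $u=0$ and $t=c_1\min\{1/r,(1+N)^{-1/2}\}$. For small $c_1$ these laws lie in $\mathcal P(L)$. They share one regression function, which is at least $1/2+c_0t$.

*The distance between the mixtures.* Let $\widetilde P_\sigma$ generate the incomplete data as $P_\sigma'$ does, and then generate the missing responses as $P_\sigma$ does. By Lemma 3 and the chain rule, the laws of the data under $\widetilde P_\sigma$ and $P_\sigma'$ have divergence at most $C_0Nt^2\le C_0c_1^2$. We compare the mixtures of $\widetilde P_\sigma$ and of $P_\sigma$ on the complete data.

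Take the uniform law on $\{0,1\}^2$ as the reference law for $(\Delta,Y)$. At a point where $g_\sigma=z$, the law $\widetilde P_\sigma$ has a density $1+\phi(z,t)$, and $P_\sigma$ has density $1+\phi(z,0)$. The function $\phi$ has mean zero and is smooth in $(z,t)$, by the explicit construction in the proof of Lemma 3. That lemma also gives $\phi(0,t)=0$. Hence
$$|\phi(\pm\omega,t)|\le C_0\omega,\qquad|\phi(\pm\omega,t)-\phi(\pm\omega,0)|\le C_0t\omega,\qquad\Big|\sum_\pm\{\phi(\pm\omega,t)-\phi(\pm\omega,0)\}\Big|\le C_0t\omega^2.$$

Let $p_t$ be the joint density on one run, averaged over the sign of that run. The arithmetic–geometric mean inequality gives $p_0\ge(1-C_0\omega^2)^r\ge c_0$. Expand $p_t-p_0$ over subsets of the run. The terms for different subsets are orthogonal under the reference law. A singleton term is bounded by $C_0t\omega^2$, and a term for a subset of size $j\ge2$ by $jt(C_0\omega)^j$. Thus
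$$\int\frac{(p_t-p_0)^2}{p_0}\le C_0t^2\Big\{r\omega^4+\sum_{j\ge2}\binom{2r}jj^2(C_0\omega)^{2j}\Big\}\le C_0t^2r^2\omega^4.$$
Runs are independent under the uniform mixtures. So their Kullback–Leibler divergence is at most $C_0Jt^2r^2\omega^4\le C_0t^2r^2\le C_0c_1^2$.

For small $c_1$, the laws of the data under the mixtures of $P_\sigma$ and of $P_\sigma'$ are therefore within $\alpha'$ in total variation. As in the proof of Theorem 2, the width is at least $c_0t$ with probability at least $1-2\alpha-\alpha'$ under the first mixture. The same then holds under some $P_\sigma$. □

**Proof of Lemma 1** Derivatives in $z$ and $a$ pass under the integrals, and (B) bounds $s$ derivatives in $x$ of each resulting integral. The functions $q$, $b_a$ and $\partial_zq=\int\pi_z(1-\pi_z)\,dF_x$ are bounded below because their integrands are. The function $\theta_{a,a'}$ is an average of $\partial_am_a$ over the segment from $a'$ to $a$. The norm bounds follow.

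Next, $\partial_am_a$ is $q$ times the variance of the law proportional to $\pi_ze^{ay}F_x$. That law has density at least $c_0$ with respect to $F_x$, so its variance is at least $c_0/L$. Hence $\theta_a\ge c_0$.

The main point is the bound on $\partial_z\theta_a$. Let $t=a-\gamma>0$ and $\nu=(1-\pi_z)F_x$, and write $\nu(f)=\int f\,d\nu$. Put
$$\mu=\mu_a=\frac{\nu(ye^{ty})}{\nu(e^{ty})},\qquad\lambda(y)=\frac{e^{ty}\nu(1)}{\nu(e^{ty})}=e^{t(y-y_0)}.$$
Convexity of the cumulant generating function gives $y_0\le\mu$. Also $\nu(\lambda-1)=0$ and $\nu(\lambda(y-\mu))=0$. Define
$$I(f)=\int(y-\mu)(\lambda-1)f\,d\nu.$$
We have $t\theta_a=\mu\nu(1)-\nu(y)=I(1)$. Since $\partial_z\nu=\pi_z\nu$, differentiating $\mu\nu(1)-\nu(y)$ gives $t\,\partial_z\theta_a=I(\pi_z)$.

The integrand of $I$ is negative between $y_0$ and $\mu$. Nevertheless, $I(f)\ge0$ for every bounded monotone $f\ge0$. To see this, recall Chebyshev's inequality that two nondecreasing functions have nonnegative covariance.

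If $f$ is nonincreasing, drop the nonnegative contribution of $\{y>\mu\}$ to get
$$I(f)\ge-\int(\mu-y)_+f\cdot(\lambda-1)\,d\nu\ge0.$$
Here $(\mu-y)_+f$ is nonincreasing, while $\lambda-1$ is increasing and has $\nu$-integral zero. If $f$ is nondecreasing, drop the nonnegative contribution of $\{y<y_0\}$ to get
$$I(f)\ge\int(1-1/\lambda)_+f\cdot(y-\mu)\,\lambda\,d\nu\ge0,$$
by the same inequality under the measure $\lambda\nu$.

Now take $f=\pi_z-\min_y\pi_z$. This gives $\partial_z\theta_a\ge\theta_a\min_y\pi_z\ge c_0$. The case $t<0$ follows by the reflection $y\mapsto1-y$, which changes the signs of both $t$ and $I$. The case $t=0$ follows by continuity.

Finally, invert $z\mapsto\theta_a(x,z)$ on $|z|<L+1$. By implicit differentiation, the inverse $\Theta$ has bounded derivatives up to order $s$. Let $\chi$ be smooth, equal to 1 on $[-L,L]$, and supported in $(-L-1,L+1)$. Then $\Upsilon_a=\chi(\Theta)\Theta$, extended by zero, has the required properties. □

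**Proof of Lemma 2** (i) Put $K=1+\mathcal K(f)\le C_0\sqrt n$, and choose $u_0$ with $\|f-u_0\|+\|u_0\|_s\le K$. Divide $[0,1]$ into $\lceil K^{1/s}\rceil$ cells of equal length $\ell$. Then $\ell^sK\le1$ and $\ell\ge c_0n^{-1/4}$.

Call a cell *bad* if the supremum $U$ of $|u_0|$ on it exceeds $Z$. On a bad cell, (10) gives $|u_0'|\le C_0U/\ell$. So $|u_0|\ge U/2>L+1$ on a subinterval of length $c_0\ell$. By (A), each bad cell contributes at least $c_0n\ell$ to $\|f-u_0\|^2$. The bad cells and their neighbours therefore contain at most $C_0K^2$ design points.

Let $\chi$ be a smooth function with values in $[0,1]$ and $\|\chi^{(j)}\|_\infty\le C_0\ell^{-j}$ for $j\le s$, which vanishes on the bad cells and equals 1 outside them and their neighbours. Put $u=\chi u_0$. Then $\|u\|_\infty\le Z$ and $\|f-u\|^2\le C_0K^2$. Applying (10) on the cells that are not bad gives $\|u\|_s\le C_0\ell^{-s}\le C_0K$. The argument for the full design is identical.

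(ii) With this $u$, approximate $\Phi(\cdot,f)$ by $\Phi(\cdot,u)$, and use (11) and the Lipschitz property of $\Phi$. □

**Proof of Lemma 3** Put $\nu_x=(1-\pi_{u(x)})F_x$, $\ \tau(x)=\log\{\nu_x(e^{ty})/\nu_x(1)\}$ and $\lambda=e^{ty-\tau(x)}$. Then $|\log\lambda|\le|t|$. Define
$$F_x'=\{\pi_{u(x)}+(1-\pi_{u(x)})\lambda\}F_x,\qquad g'=g-\tau,\qquad\gamma'=\gamma+t.$$
Each $F_x'$ is a probability measure with mean $m_{\gamma+t}(x,u(x))$, as required by (12).

Both $\tau(x)$ and $\int\phi\,d(F_x'-F_x)$ have the form $\Phi_t(x,u(x))$ with $\Phi_0=0$. As in Lemma 1, $\|\partial_t\Phi_t\|_s$ is at most $C_0$ in the first case and $C_0\|\phi\|_s$ in the second. By (11), their norms are at most $C_0|t|(1+\|u\|_s)$ and $C_0|t|(1+\|u\|_s)\|\phi\|_s$, respectively. Also $V_4(\tau)\le\|\tau\|_s$, and the variance of $F_x'$ is at least $e^{-|t|}$ times that of $F_x$. This proves that $P'$ lies in the stated class.

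For a respondent with response $y$, the likelihood ratio is
$$\frac{1+\lambda e^{u+\gamma y}}{1+e^{u+\gamma y}}\cdot\frac{1+e^{g+\gamma y}}{1+\lambda e^{g+\gamma y}}.$$
Its logarithm is a mixed second difference of $z\mapsto\log(1+e^z)$ with increments $\log\lambda$ and $u-g$. It is therefore at most $|t||g-u|/4$ in absolute value. Integrating over $y$ shows that the two nonresponse probabilities differ by at most $C_0|t||g-u|$, and both are at least $c_0$. This proves the first bound on the likelihood ratio. The ratio for $(\Delta=0,Y=y)$ is $\lambda$ times the displayed ratio, which gives the second. □

**Proof of Lemma 4** Let subscripts $i,j$ denote evaluation at the two points of the main pair, and suppress $a$ in $b_a$ and $\mu_a$. By independence, $\beta_k=b_i+b_j$ and
$$EA_k(a)=b_jm_a(x_i)+b_im_a(x_j)+(\mu_j-\mu_i)(b_jq_i-b_iq_j).$$
By Lemma 1, the last term is $\mathcal O(o_k^2)$. Within the block, $m$ varies by $\mathcal O(\ell_k)$ and $\theta_a$ by $\mathcal O(o_k)$. With (12), this gives (13). Hölder's inequality then gives (14).

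The $k$th coordinates of $\beta$, $\beta d$, $d$ and $\partial_ad$ are $C_0$-Lipschitz functions of $(x_i,g(x_i),x_j,g(x_j))$, and these functions do not depend on $k$. Replacing the argument by $(\Pi\xi,\Pi g,\Pi\xi,\Pi g)_k$ produces a vector that is constant on groups. So for each of the four vectors,
$$[\,\cdot\,]\le C_0(\|o\|+[\xi]+H)\le C_0(H+n^{1/4}).$$
For $f=g$ or $f=q$, the fourth powers of the oscillations of $f$ over the runs of $\Pi_r$ sum to at most $C_0$. By the Cauchy–Schwarz inequality, $\|f-\Pi_rf\|^2\le C_0r(M/r)^{1/2}$. This proves (15).

For (16), write
$$\Pi B^0-\beta=\Pi(B^0-EB^0)+\Pi(EB^0-\beta)+(\Pi\beta-\beta).$$
The first term and its derivative in $a$ have expected squared norm at most $C_0\sqrt n$, because there are at most $\sqrt n$ groups. The vector form of (24) then bounds the expected supremum of its norm by $C_0n^{1/4}$. The other two terms have norms at most $C_0\|o\|$ and $[\beta]$. The truncation in $\widehat\beta$ is at a lower bound for $\beta$, so it does not increase the error. The same decomposition bounds $\Pi A^0-\beta d$. The identity
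$$\widehat m_a-m_a=\{\Pi A^0-\beta d+(\beta-\widehat\beta)d\}/\widehat\beta+\epsilon$$
completes the proof. □

**Proof of Lemma 5** The pairs $(A_k,B_k)$ are independent of each other and of the pilot pairs. They and their derivatives in $a$ are bounded by $C_0$. Write $\widetilde A_k,\widetilde B_k$ for the centred variables. For any weights $c_k$, summation by parts gives
$$\Big|\sum_{k\in I}c_k\widetilde B_k(a)u(\xi_k)\Big|\le2L\max_{I'}\Big|\sum_{k\in I'}c_k\widetilde B_k(a)\Big|,$$
where $I'$ ranges over the initial segments of $I$. This removes the supremum over $u$. Now (17) follows from Hoeffding's inequality and a union bound over all intervals and over a grid of values of $a$ with mesh $1/n$.

For (18), take $c_k(a)=v_k/\widehat\beta_k(a)$. Given the pilot pairs, these weights are nonrandom and Lipschitz, with $|c_k|+|c_k'|\le C_0|v_k|$ almost everywhere. For fixed $a$, Doob's inequality bounds by $C_0\|v\|\le C_0$ the expected maximal partial sums of $c_k\widetilde A_k$, of $c_k\widetilde B_k$, and of their derivatives in $a$. Applying (24) to the partial sums gives (18).

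For (19), independence gives $E^0S(a)=\mathcal E_a(w,d(a))$. Changing the main pair of a block $k\in G$ changes $S(a)$ and $S'(a)$ by at most
$$\frac{C_0}{\#G}\sum_{l\in G}|w_k-w_l|.$$
The squares of these bounds sum over $k$ to at most $C_0[w]^2$. By the Efron–Stein inequality, $S(a)$ and $S'(a)$ have conditional variances at most $C_0[w]^2$. Now (24) gives (19). □
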